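\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\par\nopagebreak\smallskip}

\begin{document}

\begin{center}
{\bf \large Signal, Noise, and Indistinguishable Subsets in Sparse Normal Mixtures with Arbitrary Unknown Correlation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A ranked list of test statistics has a head of pure signal, a tail of pure noise, and an indistinguishable part in between. We study these subsets when the noise is Gaussian with unit variances and a completely unknown correlation matrix, and only one data vector is observed. Signals have the common positive mean $\sqrt{2r\log n}$ and occur at random positions in proportion $n^{-\beta}$.
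We first classify the limiting quantile profiles of all such noise vectors. This gives sharp conditions for the existence of each subset under any correlation.
We then find the exact minimax boundary $r=\rho(\beta)$ for detecting signals and for discovering any of them. It consists of infinitely many explicit algebraic arcs and lies strictly between $(1-\sqrt{1-\beta})^2$ and $\beta$. Above it, one data-driven procedure returns a nonempty list with vanishing false discovery proportion, for every correlation matrix. Below it, no test is asymptotically better than guessing in the worst case.
When $\beta$ is known, the same curve is the boundary for locating both ends of the indistinguishable subset to first order, with no signal left out. When neither $\beta$ nor $r$ is known, we locate both ends for all $r>\beta$.
\end{abstract}

\vspace{0.1in} {\bf Keywords}: Arbitrary dependence; Detection boundary; False negative control; Gaussian order statistics; Multiple testing; Two-level thresholding.

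\section{Introduction} \label{sec:intro}

Large-scale studies usually begin by ranking many test statistics, and the ranking then decides what is followed up. \cite{Jeng13} proposed to divide the list into three parts. Candidates ahead of all noise form the signal subset, candidates behind all signals form the noise subset, and the others are indistinguishable. For independent statistics, that paper studied when each subset exists and proposed two thresholds to estimate them. It left dependent statistics for future work. In applications, correlation is often strong, and its form is often unknown.

We take up the problem with no restriction on the correlation. One vector is observed,
\begin{equation} \label{model}
X_i=\mu\,1_{\{i\in S_1\}}+Z_i,\quad i=1,\ldots,n,\qquad Z\sim N(0,\Sigma),
\end{equation}
where $\Sigma$ is an unknown correlation matrix, possibly singular. Each index belongs to the signal set $S_1$ with probability $\pi$, independently of the other indices and of $Z$. The remaining indices form $S_0$. Throughout,
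\begin{equation} \label{calib}
\lambda=\sqrt{2\log n},\qquad \pi=n^{-\beta},\qquad \mu=a\lambda,\qquad a=\sqrt r,
\end{equation}
with $0<\beta<1$ and $r>0$ fixed. Put
\[
T_*=\max_{i\in S_0}X_i,\qquad T_{**}=\min_{i\in S_1}X_i .
\]
The signal subset is $\{i:X_i>T_*\}$, the noise subset is $\{i:X_i<T_{**}\}$, and the indistinguishable subset is the rest. On the rank scale, the separation points are $d_*=\#\{i:X_i>T_*\}$ and $d_{**}=\#\{i:X_i\ge T_{**}\}$.

Existing sharp results restrict $\Sigma$ or assume that it is known. Under independence, the detection boundary is due to \cite{Ingster97} and \cite{DJ04}. \cite{HJ08} showed that strong dependence can damage higher criticism. \cite{HJ10} showed that a known, decaying correlation can be exploited, and \cite{KG23} found minimax rates under equicorrelation. For exact recovery by thresholding, \cite{GS20} showed that the boundary of the independent case persists under a condition of uniformly decreasing dependence.

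Work on false negatives has allowed progressively more dependence \citep{JZT19,JHSL24}. In the latter paper, if the average absolute correlation is $n^{-\eta}$, a prescribed fraction of the signals is retained when $r>\min\{\beta,2\beta-\eta\}$. That result allows fixed signal positions and unequal means. It is a sufficient condition, it does not reach the last signal, and its proportion estimator is calibrated from the joint null distribution. The factor adjustment of \cite{FHG12} likewise uses the covariance matrix.

Our main result is that the problem with an arbitrary unknown $\Sigma$ has an exact and explicit boundary. Let $J=\lfloor1/\beta\rfloor$ and $u=(2J+1)\beta-2$, and define
\begin{equation} \label{rho}
\rho(\beta)=\frac{u+\sqrt{u^2+(4J^2-1)\beta^2}}{4J^2-1}.
\end{equation}
If $r>\rho(\beta)$, a procedure that knows none of $\Sigma,\beta,r$ finds a nonempty list made up almost entirely of signals. Given either $\beta$ or $r$, it also brackets the indistinguishable subset, with error $o_P(\lambda)$ at each end. If $r<\rho(\beta)$, then in the worst case one cannot name a single signal, or even tell whether signals are present. Nor can one locate the last signal from a knowledge of $\beta$.

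If both $\beta$ and $r$ are unknown, our bracket is still asymptotically valid for every $r>0$, and it is tight for every $\Sigma$ when $r>\beta$. We do not settle its worst-case tightness for $\rho(\beta)<r\le\beta$.

The results rest on a dimension-free inequality for Gaussian order statistics. It says that, whatever the correlation, the realized noise thins out at least as fast as a standard normal tail. On the scale $\lambda$ this is the only constraint. The search for the least favorable correlation matrix thus becomes an extremal problem for a function of one variable, and (\ref{rho}) is its solution.

Section \ref{sec:exist} presents the inequality and the conditions for the existence of the three subsets. Section \ref{sec:ident} gives the procedure, its guarantees, and the matching lower bound. Section \ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

\section{Existence of The Three Subsets under Dependence} \label{sec:exist}

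For a vector $v$, let $v_{[k]}$ be its $k$th largest coordinate, with $v_{[k]}=-\infty$ if $v$ has fewer than $k$ coordinates. Write $m_k=EZ_{[k]}$, and set
\[
k(x)=\lceil n^{1-x}/2\rceil,\qquad q_\Sigma(x)=m_{k(x)}/\lambda,\qquad 0\le x\le1 .
\]
Thus $\lambda q_\Sigma(x)$ is the level exceeded by a fraction of about $n^{-x}$ of the noise. We say that a sequence $(\Sigma_n)$ has {\it profile} $q$ if $q_{\Sigma_n}\to q$ uniformly on $[0,1]$. Let $\cQ$ be the class of functions $q:[0,1]\to[0,\infty)$ such that
\begin{equation} \label{classQ}
q(0)=0,\qquad 0\le q(y)^2-q(x)^2\le y-x\quad\text{for all } x\le y .
\end{equation}

\begin{thm} \label{thm:profile}
(a) For every correlation matrix and all $1\le k\le l\le\lceil n/2\rceil$,
\begin{equation} \label{keyineq}
0\le m_l\le m_k\le\sqrt{m_l^2+2\log(l/k)}+7 .
\end{equation}
(b) Every sequence of correlation matrices has a subsequence with a profile in $\cQ$.\\
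(c) Every $q\in\cQ$ is the profile of some sequence of correlation matrices.
\end{thm}

The results below that assume a profile also hold along subsequences. By (b), they therefore cover all correlation matrices. ``With high probability'' means with probability tending to one.

\begin{thm} \label{thm:exist}
Assume (\ref{model}) and (\ref{calib}), and let $(\Sigma_n)$ have profile $q$. Then $T_*/\lambda\to q(1)$ and $T_{**}/\lambda\to a-q(1-\beta)$ in probability. With high probability:
\begin{itemize}
\item[(a)] the signal subset is nonempty if $a>q(1)-q(1-\beta)$, and empty if $a<q(1)-q(1-\beta)$;
\item[(b)] the indistinguishable subset is nonempty if $a<q(1)+q(1-\beta)$, and empty if $a>q(1)+q(1-\beta)$;
\item[(c)] the noise subset is nonempty.
\end{itemize}
If $q(x)=q(1)-a$ has a unique solution $x_*$, and $0<x_*<1-\beta$, then $d_*=n^{1-\beta-x_*+o_P(1)}$. If $q(x)=a-q(1-\beta)$ has a unique solution $x_{**}$, and $0<x_{**}<1$, then $d_{**}=n^{1-\min(\beta,x_{**})+o_P(1)}$.
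\end{thm}

\subsection{Connection to The Independent Case}

Independent noise has profile $q(x)=\sqrt x$. Parts (a) and (b) then give the curves $(1\mp\sqrt{1-\beta})^2$ of \cite{Jeng13}. The upper one is the exact recovery boundary \citep{JJ12,GS20}. Dependence acts differently on the two curves.

\begin{cor} \label{cor:worst}
Assume (\ref{model}) and (\ref{calib}). If $r>\beta$, the signal subset is nonempty with high probability for every sequence $(\Sigma_n)$. If $r<\beta$, it is empty with high probability for some sequence. If $r>(1+\sqrt{1-\beta})^2$, the indistinguishable subset is empty with high probability for every sequence.
\end{cor}

So independence is least favorable for complete separation, but not for the existence of the signal subset. Note also that $q(1)=1$ forces $q(x)=\sqrt x$ in (\ref{classQ}). Hence both curves of the independent case persist if and only if $E\max_iZ_i\sim\sqrt{2\log n}$. Gaussian vectors with this property are called extremal, and their level sets were studied by \cite{CDD13}.

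\subsection{Examples}

A common correlation $\varrho\in[0,1]$ gives $q(x)=\sqrt{(1-\varrho)x}$, which lowers both curves by the factor $1-\varrho$. If the coordinates form $n^\gamma$ independent blocks of equal size and are identical within each block, then $q(x)=\sqrt{\min(x,\gamma)}$. For $\gamma\le1-\beta$ the signal subset then exists at every $r>0$.

Now let $n^\beta$ coordinates be independent and let all the others be identical. Then $q(x)=\sqrt{(x-1+\beta)_+}$. The independent group contains almost no signals, yet it supplies the top of the list when $r<\beta$. In this example the signals outnumber the noise further down the list. A good procedure must therefore search all levels.

\section{Identification of The Three Subsets under Dependence} \label{sec:ident}

Under strong dependence the realized noise can look very different from $N(0,1)$ \citep{Efron07}. We read it off the left tail of the data. Reflection is a familiar device when the null signs are independent \citep{BC15,AC17,AW17}. Here they are not, but Gaussian concentration makes the two tails agree up to a small shift.

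Let $n\ge3$, $\alpha_n=1/\log n$ and $c_n=[8\log\{(1+\log_2n)/\alpha_n\}]^{1/2}$, so that $c_n=o(\lambda)$. Define
\[
R(t)=\#\{i:X_i>t\},\qquad M(t)=\#\{i:-X_i>t-c_n\}.
\]
The {\it discovery list} $\hat D$ is the largest of the sets $\{i:X_i>t\}$ for which $2M(t)\le\alpha_nR(t)$. The first threshold is
\begin{equation} \label{T1}
\hat T_*=c_n-\min_iX_i .
\end{equation}

The second threshold compares the two tails. Put
\[
\hat q(x)=(-X)_{[k(x)]}/\lambda,\qquad \hat g(x)=X_{[k(x)]}/\lambda .
\]
The signals are a thinned and shifted copy of the noise. With parameters $(a',\beta')$ and profile $q$, we therefore expect $\hat g$ to be close to
\[
G_{q,a',\beta'}(x)=\left\{\begin{array}{ll}
q(x), & x\le\beta',\\
\max\{q(x),\,a'+q(x-\beta')\}, & x>\beta'.
\end{array}\right.
\]
Let $\Theta\subset[0,\infty)\times[0,1]$ be a fixed closed set known to contain $(a,\beta)$. With no prior information, $\Theta$ is the whole strip. With $\eps_n=(\log n)^{-1/5}$, define
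\begin{eqnarray}
\hat\Theta&=&\Big\{(a',\beta')\in\Theta:\int_0^1|\hat g-G_{\hat q,a',\beta'}|\,dx\le\eps_n\Big\},\nonumber\\
\hat T_{**}&=&\lambda\inf_{(a',\beta')\in\hat\Theta}\{a'-\hat q(1-\beta')-\eps_n\}, \label{T2}
\end{eqnarray}
and set $\hat T_{**}=-\infty$ if $\hat\Theta$ is empty. The estimated separation points are $\hat d_*=R(\hat T_*)$ and $\hat d_{**}=R(\hat T_{**})$.

We first show that both kinds of error are controlled, whatever the value of $r$.

\begin{thm} \label{thm:valid}
(a) Let $X\sim N(\theta,\Sigma)$ for any fixed $\theta\in\mathbb R^n$ and any correlation matrix, and let $S_0=\{i:\theta_i\le0\}$. With probability at least $1-\alpha_n$,
\[
\hat T_*\ge T_*\qquad\text{and}\qquad|\hat D\cap S_0|\le\alpha_n|\hat D| .
\]
(b) Assume (\ref{model}) and (\ref{calib}). For every sequence $(\Sigma_n)$, we have $\hat T_*-T_*=o_P(\lambda)$, and with high probability
\[
\hat T_{**}<T_{**}\qquad\text{and}\qquad\hat d_*\le d_*\le d_{**}\le\hat d_{**}.
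\]
\end{thm}

Part (b) says that every signal is retained. Power and tightness are governed by
\begin{equation} \label{Delta}
\Delta_q(\beta)=\min_{0\le x\le1-\beta}\{q(x+\beta)-q(x)\}.
\end{equation}
The condition $a>\Delta_q(\beta)$ means that the signals greatly outnumber the noise above some level.

\begin{thm} \label{thm:sharp}
Assume (\ref{model}) and (\ref{calib}). Let $(\Sigma_n)$ have profile $q$, and let $a>\Delta_q(\beta)$. Then $\hat D$ is nonempty with high probability. Moreover, $T_{**}-\hat T_{**}=o_P(\lambda)$ under any one of the following conditions:
\begin{itemize}
\item[(i)] $\beta$ is known, that is, $\Theta=[0,\infty)\times\{\beta\}$;
\item[(ii)] $r$ is known, that is, $\Theta=\{a\}\times[0,1]$;
\item[(iii)] $r>\beta$;
\item[(iv)] $q$ is strictly concave.
\end{itemize}
In these cases, each size formula of Theorem \ref{thm:exist} also holds for the estimate, $\hat d_*$ or $\hat d_{**}$, under the condition stated there.
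\end{thm}

Cases (iii) and (iv) need no prior information. For independent noise, (iv) shows that the last signal can be located whenever $r>(1-\sqrt{1-\beta})^2$.

The next theorem shows that $\Delta_q(\beta)$ cannot be lowered for any profile, even by procedures that are told $q$ and $\beta$. Write $P_{r,\Sigma}$ for the law of the model and $P_{0,\Sigma}$ for the law with no signals.

\begin{thm} \label{thm:lower}
Let $q\in\cQ$ and $0<\sqrt r<\Delta_q(\beta)$. For each procedure below, there is a sequence $(\Sigma_n)$ with profile $q$ along which the stated failure occurs.
\begin{itemize}
\item[(a)] For any test $\psi_n$, $\ \liminf\{P_{0,\Sigma_n}(\psi_n=1)+P_{r,\Sigma_n}(\psi_n=0)\}\ge1$.
\item[(b)] For any data-dependent list $D_n$, the fraction $|D_n\cap S_1|/\max(|D_n|,1)$ tends to $0$ in $P_{r,\Sigma_n}$-probability.
\item[(c)] For any $0<r'<r$ and any threshold $\tilde T_n$ with $\inf_\Sigma P_{r',\Sigma}(\tilde T_n\le T_{**})\to1$,
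\[
P_{r,\Sigma_n}\big\{T_{**}-\tilde T_n\ge(\sqrt r-\sqrt{r'})\lambda/2\big\}\to1 .
\]
\end{itemize}
The matrices can be taken positive definite, with nonnegative entries, and block diagonal after a permutation.
\end{thm}

It remains to find the least favorable profile.

\begin{thm} \label{thm:main}
For every $\beta\in(0,1)$,
\[
\max_{q\in\cQ}\Delta_q(\beta)^2=\rho(\beta),\qquad\text{and}\qquad(1-\sqrt{1-\beta})^2<\rho(\beta)<\beta .
\]
Consequently, the following hold under (\ref{model}) and (\ref{calib}).
\begin{itemize}
\item[(a)] Let $r>\rho(\beta)$, and let $(\Sigma_n)$ be any sequence of correlation matrices. With high probability, $\hat D$ is nonempty and its false discovery proportion is at most $\alpha_n$. Both error probabilities of the test $1_{\{\hat D\ne\emptyset\}}$ tend to zero. If in addition $\beta$ is known, or $r$ is known, or $r>\beta$, then $\hat T_*-T_*$ and $T_{**}-\hat T_{**}$ are $o_P(\lambda)$ and are nonnegative with high probability.
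\item[(b)] Let $r<\rho(\beta)$. Then every procedure in Theorem \ref{thm:lower} fails as stated there along some sequence of correlation matrices.
\end{itemize}
\end{thm}

The arcs of $\rho$ meet at $\beta=1/j$, $j\ge2$, where $\rho(1/j)=1/\{j(2j-1)\}$. Table \ref{table1} gives some values. Under independence, there is a region where signals can be detected although none can be picked out. Under unknown correlation that region disappears in the minimax sense, because the two tasks have the same boundary.

\begin{table}[ht]
\centering
\begin{small}
\caption{\it Critical values of $r$.} \label{table1}
\begin{tabular}{|l|cccc|}
\hline
$\beta$ & $1/4$ & $1/2$ & $3/4$ & $0.9$\\
\hline
Detection, independent noise & 0 & 0 & 0.250 & 0.468\\
Signal subset exists, independent noise & 0.018 & 0.086 & 0.250 & 0.468\\
Detection and discovery, unknown $\Sigma$: $\rho(\beta)$ & 0.036 & 0.167 & 0.524 & 0.803\\
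Signal subset exists for every $\Sigma$ & 0.250 & 0.500 & 0.750 & 0.900\\
\hline
\end{tabular}
\end{small}
\end{table}

The range $\rho(\beta)<r<\beta$ is beyond the reach of the usual rules. By Corollary \ref{cor:worst}, the top-ranked candidate can be noise there. If all correlations equal one, the signal $p$-values are $n^{-r+o_P(1)}\gg\pi$, so the Benjamini--Hochberg procedure at level $\alpha_n$ rejects nothing with high probability. The list $\hat D$ succeeds in both situations.

\section{Further Discussion} \label{sec:disc}

To first order, an arbitrary Gaussian correlation matrix acts on the ranked list through one function, its profile. The possible profiles are exactly those in (\ref{classQ}), and the profile can be estimated from a single data vector.

One case is left open. Suppose that $\beta$ and $r$ are both unknown and $\rho(\beta)<r\le\beta$. Our threshold retains all signals, but we have not shown that $G_{q,a,\beta}$ determines $(a,\beta)$ for every profile. We do not know the exact boundary for a tight second threshold in this case. We also make no claim when $r=\rho(\beta)$.

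Apart from Theorems \ref{thm:profile}(a) and \ref{thm:valid}(a), the results are asymptotic. The constants $c_n$ and $\eps_n$ were chosen to keep the proofs short, and we have not studied finite-sample performance. The power results use positive signals placed independently of the noise, and the second threshold also uses their common mean. Signals of both signs would need a different method, since they enter both tails. Lemma \ref{lem:thin} below is two-sided and may be useful there.

\section*{Appendix: Proofs}

We use two standard facts. First, let $f$ be $L$-Lipschitz for the maximum norm. The rows of $\Sigma^{1/2}$ have unit length, so Gaussian concentration \citep[Theorem 5.6]{BLM13} gives
\begin{equation} \label{conc}
P\{f(Z)-Ef(Z)\ge t\}\le e^{-t^2/(2L^2)},\qquad t>0 .
\end{equation}
This applies with $L=1$ to order statistics and their negatives. Second, every Gaussian measure $\nu$, degenerate or not, is log-concave \citep{Borell74}. That is, for Borel sets $A,B,C$ and $0<\tau<1$,
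\begin{equation} \label{logconc}
\tau A+(1-\tau)B\subset C\quad\Longrightarrow\quad\nu(C)\ge\nu(A)^\tau\nu(B)^{1-\tau}.
\end{equation}
We write $\bar\Phi$ for the standard normal tail, and often use $n^{1-x}/2\le k(x)\le n^{1-x}$.

The first lemma conditions on one coordinate, as \cite{BY01} did under positive dependence. In place of positive dependence it uses a version of the inequality of \cite{Anderson55} for certain nonconvex sets.

\begin{lemma} \label{lem:thin}
Let $A_t=\#\{i:|Z_i|>t\}$. For every correlation matrix, all $0\le s\le t$ and all $l\ge1$,
\[
E\big[A_t1_{\{A_s\le l\}}\big]\le2l\,\bar\Phi(t)/\bar\Phi(s)\le2l\,e^{-(t^2-s^2)/2}.
\]
\end{lemma}

\noindent{\it Proof.}
Let $K_l$ be the set of vectors with at most $l$ coordinates larger than $s$ in absolute value. It is closed and symmetric, and $\tau K_l+(1-\tau)K_l\subset K_{2l}$.

Fix $i$. Write $Z=Z_iv+W$, where $v$ is the $i$th column of $\Sigma$ and $W$ is a centered Gaussian vector independent of $Z_i$. For $0\le x<y$ and $\tau=(1+x/y)/2$,
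\[
\tau(K_l-yv)+(1-\tau)(K_l+yv)\subset K_{2l}-xv .
\]
By symmetry, $K_l-yv$ and $K_l+yv$ have the same probability under the law of $W$. Hence (\ref{logconc}) gives
\[
P(W+yv\in K_l)\le P(W+xv\in K_{2l}).
\]
This also holds for $x=y$, and neither side depends on the sign of $x$ or $y$. The law of $|Z_i|$ given $|Z_i|>t$ is stochastically larger than its law given $|Z_i|>s$. Coupling the two monotonically, we get
\[
P\big(A_s\le l\,\big|\,|Z_i|>t\big)\le P\big(A_s\le2l\,\big|\,|Z_i|>s\big).
\]
Summing over $i$ gives
\[
E\big[A_t1_{\{A_s\le l\}}\big]/\bar\Phi(t)\le E\big[A_s1_{\{A_s\le2l\}}\big]/\bar\Phi(s)\le2l/\bar\Phi(s).
\]
The second inequality of the lemma holds because $e^{x^2/2}\bar\Phi(x)$ is decreasing. \qed

\pf{Theorem \ref{thm:profile}}

For $l\le\lceil n/2\rceil$ we have $Z_{[l]}\ge Z_{[n+1-l]}=-(-Z)_{[l]}$. Taking expectations gives $m_l\ge0$. Clearly $m_k\ge m_l$.

Put $s=m_l+2$ and $t=m_k-2$. If $t\le s$, then (\ref{keyineq}) is clear, so let $t>s$. By (\ref{conc}), the events $Z_{[k]}>t$, $Z_{[l]}\le s$ and $(-Z)_{[l]}\le s$ hold together with probability at least $1-3e^{-2}>1/2$. They imply $A_t\ge k$ and $A_s\le2l$. Lemma \ref{lem:thin} gives $k/2\le4le^{-(t^2-s^2)/2}$. Therefore
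\[
m_k\le2+\sqrt{(m_l+2)^2+2\log(8l/k)}\le\sqrt{m_l^2+2\log(l/k)}+4+\sqrt{2\log8},
\]
which proves (a).

Markov's inequality gives $P(Z_{[k(0)]}>t)\le2\bar\Phi(t)$, so $m_{k(0)}\le1$. For $x\le y$ we have $k(x)/k(y)\le2n^{y-x}$. Hence
\begin{equation} \label{modulus}
0\le q_\Sigma(0)\le\frac1\lambda,\qquad q_\Sigma(x)\le q_\Sigma(y)\le\sqrt{q_\Sigma(x)^2+y-x}+\frac9\lambda .
\end{equation}
Choose a subsequence along which $q_{\Sigma_n}$ converges at all rational points of $[0,1]$. By (\ref{modulus}), the limit extends to a member of $\cQ$. The functions are monotone and the limit is continuous, so the convergence is uniform. This proves (b). Part (c) follows from Lemma \ref{lem:prior} below. \qed

Let $Z^0$ and $Z^1$ be the subvectors of $Z$ indexed by $S_0$ and $S_1$. Put $\eta=(\log n)^{-1/2}$ and $\delta=\sqrt\eta$. Note that $\delta=o(\eps_n)$.

\begin{lemma} \label{lem:quant}
Assume (\ref{model}) and (\ref{calib}). There is a constant $C=C(\beta,r)$ such that the following hold with probability tending to one, uniformly in $\Sigma$. For $Y\in\{Z,-Z,Z^0,-Z^0\}$,
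\begin{eqnarray}
|Y_{[k(x)]}/\lambda-q_\Sigma(x)|\le C\delta&&\text{for all }0\le x\le1, \label{Q0}\\
|(\pm Z^1)_{[k(x)]}/\lambda-q_\Sigma(x-\beta)|\le C\delta&&\text{for all }\beta+\eta\le x\le1, \label{Q1}
\end{eqnarray}
and
\begin{equation} \label{Q2}
\|\hat q-q_\Sigma\|_\infty\le C\delta,\qquad\int_0^1|\hat g-G_{q_\Sigma,a,\beta}|\,dx\le C\delta .
\end{equation}
\end{lemma}

\noindent{\it Proof.}
The order statistics are monotone in $x$. By (\ref{modulus}), $q_\Sigma$ changes by $O(\delta)$ on an interval of length $\eta$. So it suffices to prove (\ref{Q0}) and (\ref{Q1}) at each single $x$ with failure probability $O(n^{-\eta})$, and then take a union bound over $O(1/\eta)$ points. By symmetry we treat only the plus sign.

For $Y=Z$, use (\ref{conc}) and $e^{-(\lambda\delta)^2/2}=n^{-\eta}$. Next, order the coordinates of $Z$, breaking ties by index. The number of signals among the first $k$ is Binomial$(k,\pi)$. The inequalities of Chebyshev and Markov then give, with failure probability $O(n^{-\eta})$,
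\begin{eqnarray*}
Z_{[k(x-\beta-\eta)]}\le Z^1_{[k(x)]}\le Z_{[k(x-\beta+\eta)]}&&\text{if }x\ge\beta+\eta,\\
Z_{[k(x-\eta)]}\le Z^0_{[k(x)]}\le Z_{[k(x)]}&&\text{if }x\ge\eta .
\end{eqnarray*}
For $x<\eta$ we have $q_\Sigma(x)=O(\delta)$, and only a lower bound on $Z^0_{[k(x)]}$ is missing. With failure probability $O(n^{-\eta})$, there are fewer than $n/8$ signals and fewer than $n/8$ coordinates of $Z$ below $-\lambda\delta$. Then $Z^0_{[k(x)]}\ge-\lambda\delta$. This proves (\ref{Q0}) and (\ref{Q1}).

The first part of (\ref{Q2}) follows from $(-Z^0)_{[k]}\le(-X)_{[k]}\le(-Z)_{[k]}$. For the second, let $k=k(x)$ and $k'=k(\min\{x+\eta,1\})$. For large $n$ we have $2k'-1\le k$, so
\[
\max\{Z^0_{[k]},\mu+Z^1_{[k]}\}\le X_{[k]}\le\max\{Z^0_{[k']},\mu+Z^1_{[k']}\}.
\]
With high probability $|S_1|\le2n^{1-\beta}$, and then $Z^1_{[k']}=-\infty$ for $x\le\beta-2\eta$. Thus $|\hat g-G_{q_\Sigma,a,\beta}|=O(\delta)$ when $|x-\beta|\ge2\eta$. On the remaining interval, of length $4\eta$, both functions are bounded by monotonicity. \qed

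\pf{Theorem \ref{thm:exist} and Corollary \ref{cor:worst}}

Take $x=1$ in (\ref{Q0}) and (\ref{Q1}). After division by $\lambda$, the largest and smallest noise observations tend to $\pm q(1)$. The largest and smallest signals tend to $a\pm q(1-\beta)$. Comparing these four limits proves (a), (b) and (c).

For the sizes, fix a small $\eps>0$. Uniqueness gives $q(x_*-\eps)<q(1)-a<q(x_*+\eps)$. By (\ref{Q1}), the number of signals above any level $\lambda q(1)+o_P(\lambda)$ lies between $k(\beta+x_*+\eps)$ and $k(\beta+x_*-\eps)$ with high probability. This gives the formula for $d_*$. In the same way, (\ref{Q0}) shows that the number of noise observations above any level $T_{**}+o_P(\lambda)$ is $n^{1-x_{**}+o_P(1)}$. Adding $|S_1|=n^{1-\beta+o_P(1)}$ gives the formula for $d_{**}$.

For the corollary, (\ref{classQ}) implies $q(1)-q(1-\beta)\le\sqrt\beta$, with equality for $q(x)=\sqrt{(x-1+\beta)_+}$. It also implies $q(1)+q(1-\beta)\le1+\sqrt{1-\beta}$. Now apply Theorem \ref{thm:profile}(b) and (c). \qed

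\pf{Theorem \ref{thm:valid}}

For (a), let $Z=X-\theta$. For $k\le|S_0|$, the variable $Z^0_{[k]}-(-Z^0)_{[k]}$ has mean zero and is $2$-Lipschitz. By (\ref{conc}), with probability at least $1-\alpha_n$ it is at most $c_n$ for all $k\in\{1,2,4,\ldots\}$ with $k\le|S_0|$. Assume this event.

Let $N_0(t)=\#\{i\in S_0:X_i>t\}$. If $N_0(t)\ge1$, choose a power of two with $N_0(t)/2<k\le N_0(t)$. Then $Z^0_{[k]}>t$, so $(-Z^0)_{[k]}>t-c_n$, so $M(t)\ge k$. Hence $N_0(t)\le2M(t)$ for all $t$. The claim about $\hat D$ follows. Since $M(\hat T_*)=0$, we also get $T_*\le\hat T_*$.

For (b), work on the event of Lemma \ref{lem:quant}. Both $T_*/\lambda$ and $\hat T_*/\lambda=\hat q(1)+c_n/\lambda$ equal $q_\Sigma(1)+o(1)$. Since $\|G_{\hat q,a,\beta}-G_{q_\Sigma,a,\beta}\|_\infty\le\|\hat q-q_\Sigma\|_\infty$, (\ref{Q2}) shows that $(a,\beta)\in\hat\Theta$ for large $n$. Therefore
\[
\hat T_{**}/\lambda\le a-\hat q(1-\beta)-\eps_n\le T_{**}/\lambda+2C\delta-\eps_n<T_{**}/\lambda .
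\]
Together with (a), applied conditionally on $S_1$, this gives the inequalities between the ranks. \qed

\pf{Theorem \ref{thm:sharp}}

Write $G=G_{q,a,\beta}$. Because $a>\Delta_q(\beta)$, there is an open interval $I\subset(\beta,1)$ on which
\[
G(x)=a+q(x-\beta)>q(x).
\]
Choose $x\in I$ and $0<\eps<1-x$ with $G(x)>q(x+\eps)+2\eps$, and let $t=\lambda\{q(x+\eps)+\eps\}$. By Lemma \ref{lem:quant}, with high probability $R(t)\ge k(x)$ and $M(t)<k(x+\eps)$. Then $2M(t)/R(t)\le4n^{-\eps}\le\alpha_n$ for large $n$, so $\hat D$ is nonempty.

We next show that $\hat\Theta$ shrinks to $(a,\beta)$. For each $n$, take any outcome in the event of Lemma \ref{lem:quant} and any $(a_n,\beta_n)\in\hat\Theta$. Let $(a',\beta')\in[0,\infty]\times[0,1]$ be a limit point. Along the corresponding subsequence, $G_{\hat q,a_n,\beta_n}(x)\to G_{q,a',\beta'}(x)$ for $x\ne\beta'$. By (\ref{Q2}) and Fatou's lemma, $G_{q,a',\beta'}=G$ almost everywhere.

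Since $G$ is finite and exceeds $q$ on $I$, we have $\beta'<1$ and $a'<\infty$. So $(a',\beta')\in\Theta$. Both functions are left-continuous, so they agree on $(0,1]$. In particular,
\begin{equation} \label{match}
x>\beta'\quad\text{and}\quad a'+q(x-\beta')=a+q(x-\beta)>q(x)\qquad\text{for }x\in I .
\end{equation}
By (\ref{match}) it suffices to prove $\beta'=\beta$. This is given in case (i).

In case (ii), $a'=a$, and the roles of $\beta$ and $\beta'$ are symmetric. Suppose that $\beta'<\beta$. Fix $x\in I$, and let $y\le x-\beta$ be the smallest point with $q(y)=q(x-\beta)$. Take $z\in(y+\beta',y+\beta)$. Then $G_{q,a,\beta'}(z)\ge a+q(y)=G(x)$. On the other hand, $q(z)\le q(x)<G(x)$, and $q(z-\beta)<q(y)$ if $z>\beta$. So $G(z)<G(x)$, a contradiction.

In case (iii), $a>\sqrt\beta\ge q(\beta)$, so $G$ has a jump at $\beta$. The only possible jump of $G_{q,a',\beta'}$ is at $\beta'$.

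In case (iv), if $\beta'\ne\beta$, then $q(x-\beta')-q(x-\beta)$ is strictly monotone on $I$. This contradicts (\ref{match}).

Thus $\hat T_{**}/\lambda\to a-q(1-\beta)$ in probability, which is also the limit of $T_{**}/\lambda$. Finally, with high probability no noise exceeds $\hat T_*$ and all signals exceed $\hat T_{**}$. So the counts in the proof of Theorem \ref{thm:exist} apply to $\hat d_*$ and $\hat d_{**}$. \qed

\pf{Theorem \ref{thm:lower}}

We construct a random block matrix with profile $q$. We then show that adding the signals has almost the same effect on the data as slightly changing the sizes of a few blocks.

\smallskip\noindent{\it Step 1: the random matrix.}
Fix any $q\in\cQ$. Let $\cG$ be the grid of multiples of $1/\lceil\log n\rceil$ in $[0,1]$. For each $y\in\cG$, create $\lceil n^{q(y)^2}\rceil$ blocks, said to be of {\it type} $y$. A block $b$ of type $y$ gets the weight
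\[
p_b=w_bU_b,\qquad w_b=\frac{n^{-y}}{8|\cG|},
\]
where the $U_b$ are independent and uniform on $[1,2]$. Since $q(y)^2\le y$, these weights sum to at most $1/2$. One extra block gets the remaining weight.

Given $U$, draw labels $B_1,\ldots,B_n$ independently with $P(B_i=b)=p_b$. Let $\sigma=1/\lambda$. Take $V_b\sim N(0,1-\sigma^2)$ and $\zeta_i\sim N(0,1)$, independent of each other and of $(U,B)$, and put
\[
Z_i=V_{B_i}+\sigma\zeta_i .
\]
Given $B$, the vector $Z$ is $N(0,\Sigma)$ with
\[
\Sigma_{ij}=(1-\sigma^2)1_{\{B_i=B_j\}}+\sigma^21_{\{i=j\}} .
\]
This defines a prior on correlation matrices of the form stated in the theorem.

Fix $\eps\in(0,1)$, and put $\gamma=\eps^2/2$ and $h=n^{-\gamma}$. We claim that $V$ has the following two properties with high probability.
\begin{itemize}
\item[(E1)] For each $x\in\cG$ and every value of $U$, the blocks with $|V_b|>\lambda\{q(x)+\eps\}$ have total weight at most $n^{-x-\gamma}$.
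\item[(E2)] For each $y\in\cG$ with $q(y)\ge2\eps$, every interval $[2jh,(2j+1)h]$, $j\in\mathbb Z$, contained in $\{v:|v|\le\lambda(q(y)-\eps)\}$ contains $V_b$ for some block $b$ of type $y$.
\end{itemize}
In (E1), each block exceeds the level with probability at most $n^{-q(x)^2-\eps^2}$. The extra block and the blocks of type at most $x$ number at most $3|\cG|n^{q(x)^2}$. So one of them exceeds it with probability at most $3|\cG|n^{-\eps^2}$. For types $y>x$, (\ref{classQ}) gives $q(y)^2-y\le q(x)^2-x$. Hence the sum of $2w_b$ over the exceeding blocks of these types has mean at most $n^{-x-\eps^2}$. Markov's inequality and a union bound over $\cG$ prove (E1).

In (E2), the density of $V_b$ is at least $ce^{-v^2/2}$ on $|v|\le\lambda$, for a constant $c>0$. Also $q(y)^2-\{q(y)-\eps\}^2\ge\eps^2$. So a given interval is missed with probability at most $\exp(-cn^{\gamma})$. There are at most $n^{\gamma+o(1)}$ pairs of a type and an interval, and (E2) follows.

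\begin{lemma} \label{lem:prior}
For every $q\in\cQ$, the random matrix above satisfies $\|q_\Sigma-q\|_\infty\to0$ in probability.
\end{lemma}

\noindent{\it Proof.}
Fix $x\in[0,1]$. With high probability, $\max_i\sigma|\zeta_i|\le2$. Apply (E1) at the first grid point $x'\ge x$. Given $U$ and such a $V$, the number of $i$ with $|V_{B_i}|>\lambda\{q(x')+\eps\}$ has mean at most $n^{1-x-\gamma}=o(k(x))$. So $Z_{[k(x)]}/\lambda\le q(x)+2\eps$ with high probability.

If $q(x)>0$, take $\eps$ so small that $q(x-2\eps)\ge2\eps$, and take a grid point $y\in[x-2\eps,x-\eps]$. By (E2), some block of type $y$ has $V_b\ge\lambda\{q(y)-2\eps\}$. Given $(U,V)$, its size is binomial with mean at least $n^{1-x+\eps-o(1)}$, and so exceeds $k(x)$ with high probability. Then $Z_{[k(x)]}/\lambda\ge q(x-2\eps)-3\eps$.

By (\ref{conc}), applied given $\Sigma$, we have $Z_{[k(x)]}/\lambda-q_\Sigma(x)\to0$ in probability. Since $\eps$ is arbitrary and $q_\Sigma\ge0$, it follows that $q_\Sigma(x)\to q(x)$ in probability. Monotonicity makes the convergence uniform. \qed

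\noindent{\it Step 2: interpolation.}
Now let $0<a<\Delta_q(\beta)$. By uniform continuity, we can fix $0<\eps<\beta/2$ such that
\begin{equation} \label{room}
q(x+\beta-2\eps)\ge q(x)+a+3\eps\qquad\text{for }0\le x\le1-\beta+\eps .
\end{equation}
Condition on a $V$ that satisfies (E1) and (E2). All bounds in Steps 2--4 are uniform over such $V$. For each type and each interval in (E2), select one block of that type with $V_b$ in the interval, and call it a {\it carrier}. The selection depends only on $V$, and there are $N\le n^{\gamma+o(1)}$ carriers.

Let $\phi_v$ be the $N(v,\sigma^2)$ density, and let $L=\lceil3/\gamma\rceil$. Suppose that $|v|\le\lambda\{q(y)-2\eps\}$. Take the carriers of type $y$ in the first $L$ intervals to the right of $v$. Their locations are within $(2L+1)h$ of $v$ and at least $h$ apart. Let $\ell_c^y(v)$ be the Lagrange coefficients for interpolation at $v$ from these locations, and put $\ell_c^y(v)=0$ for all other carriers $c$. Then
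\[
\sum_c\ell^y_c(v)=1,\qquad|\ell^y_c(v)|\le(2L+1)^{L-1},
\]
and polynomials of degree less than $L$ are reproduced exactly. The $L$th derivative of $v\mapsto\phi_v$ has $L^1$ norm $O(\sigma^{-L})$. Taylor's formula therefore gives, for large $n$,
\begin{equation} \label{interp}
\Big\|\phi_v-\sum_c\ell_c^y(v)\phi_{V_c}\Big\|_1=O\{(h/\sigma)^L\}\le n^{-2}.
\end{equation}

\smallskip\noindent{\it Step 3: moving the signals onto the carriers.}
Let $x_1$ be the first grid point at or above $1-\beta$. Call a block {\it good} if $|V_b|\le\lambda\{q(x_1)+\eps\}$. By (E1),
\begin{equation} \label{bad}
\pi\sum_{b\ \mathrm{not\ good}}p_b\le n^{-1-\gamma}.
\end{equation}
For a good block $b$, let $x(b)$ be the smallest $x\in\cG$ with $|V_b|\le\lambda\{q(x)+\eps\}$. Let $y(b)$ be the first grid point at or above $x(b)+\beta-2\eps$. By (\ref{room}),
\[
|V_b|+\mu\le\lambda\{q(y(b))-2\eps\}.
\]
So for each carrier $c$ we may define
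\[
e_c^+=\pi\sum_{b\ \mathrm{good}}p_b\,\ell_c^{y(b)}(V_b+\mu),\qquad
e_c^-=\pi\sum_{b\ \mathrm{good}}p_b\,\ell_c^{y(b)}(V_b).
\]
These quantities are affine functions of $U$, and $\sum_ce_c^+=\sum_ce_c^-$.

The blocks with $x(b)=x$ have total weight $O(n^{-x})$. This is trivial for $x=0$, and otherwise follows from (E1) at the preceding grid point. They contribute to a carrier of type $y$ only if $y\le x+\beta-2\eps+1/\log n$, and then $\pi n^{-x}=O(n^{-y-2\eps})$. Summing over $x\in\cG$ gives, for large $n$ and all $U$,
\begin{equation} \label{small}
|e_c^\pm|\le n^{-\eps}w_c/2 .
\end{equation}

Given $(U,V)$, the observations are independent and identically distributed. With no signals, their density is $f_U=\sum_bp_b\phi_{V_b}$. With signals, it is
\[
f^1_U=f_U-\pi f_U+s_U,\qquad s_U=\pi\sum_bp_b\phi_{V_b+\mu}.
\]
By (\ref{interp}) and (\ref{bad}),
\begin{equation} \label{approx}
\Big\|s_U-\sum_ce_c^+\phi_{V_c}\Big\|_1+\Big\|\pi f_U-\sum_ce_c^-\phi_{V_c}\Big\|_1=o(1/n).
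\end{equation}
Define $U'_c=U_c+(e_c^+-e_c^-)/w_c$ for carriers, and $U'_b=U_b$ for the other blocks. The weights determined by $U'$ are positive, and the extra block keeps its weight. By (\ref{approx}), $\|f_U^1-f_{U'}\|_1=o(1/n)$. So the $n$-fold products of these two densities are at total variation distance $o(1)$.

\smallskip\noindent{\it Step 4: the change of weights is invisible.}
Condition also on the $U_b$ of the non-carriers. On the carriers, $U\mapsto U'$ is an affine map $F$ of the cube $[1,2]^N$. By (\ref{small}), it moves each coordinate by at most $\kappa=n^{-\eps}$. Its image therefore lies in $[1-\kappa,2+\kappa]^N$.

The image also contains $[1+\kappa,2-\kappa]^N$. Indeed, for $z$ in this smaller cube, $U\mapsto z-\{F(U)-U\}$ maps $[1,2]^N$ into itself and so has a fixed point. Hence $F$ is invertible, and $U'$ is uniform on the image. The total variation distance between the laws of $U$ and $U'$ is thus at most
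\[
1-\Big(\frac{1-2\kappa}{1+2\kappa}\Big)^N\le4\kappa N\le n^{\gamma-\eps+o(1)}\to0 .
\]
Let $\bar P_r$ and $\bar P_0$ be the laws of $X$ with and without signals, averaged over the prior on $\Sigma$. Steps 3 and 4 prove that
\begin{equation} \label{TV}
\|\bar P_r-\bar P_0\|_{TV}\to0 .
\end{equation}

\smallskip\noindent{\it Step 5: conclusion.}
By Lemma \ref{lem:prior}, there are $t_n\to0$ such that $\|q_\Sigma-q\|_\infty\le t_n$ with high probability. Conditioning the prior on this event changes all probabilities by $o(1)$. So it suffices to prove each failure on average over the prior. Some $\Sigma_n$ in the event then does at least as badly as the conditional average.

Part (a) follows from (\ref{TV}).

For (b), fix $V$ as in Step 2. By (\ref{small}) and (\ref{approx}), $s_U\le n^{-\eps}f_U/2+\omega$ for a function $\omega\ge0$ with $\|\omega\|_1=o(1/n)$. Also $f^1_U\ge f_U/2$ for large $n$. Hence
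\[
P(i\in S_1\mid X,U,V)=\frac{s_U(X_i)}{f_U^1(X_i)}\le n^{-\eps}+\frac{\omega(X_i)}{f_U^1(X_i)} .
\]
The maximum over $i$ has conditional mean at most $n^{-\eps}+n\|\omega\|_1=o(1)$. This bounds the expected fraction of signals in any list. The other values of $V$ have probability $o(1)$.

For (c), let $a'=\sqrt{r'}$. By Lemma \ref{lem:quant} and the assumption on $\tilde T_n$, the event
\[
\tilde T_n/\lambda\le a'-q(1-\beta)+(a-a')/4
\]
has $\bar P_{r'}$-probability tending to one. The prior does not depend on $r$, so (\ref{TV}) holds for both $r$ and $r'$. Hence the event also has $\bar P_r$-probability tending to one. At intensity $r$, Lemma \ref{lem:quant} gives $T_{**}/\lambda\to a-q(1-\beta)$, and (c) follows. \qed

\pf{Theorem \ref{thm:main}}

For $r>0$, put
\[
H(r)=\frac{(\beta+r)^2}{4r}+J\beta-J^2r .
\]
Then $4r\{1-H(r)\}=(4J^2-1)r^2-2ur-\beta^2$. This quadratic has $\rho=\rho(\beta)$ as its only positive root. So $H(r)\ge1$ if and only if $r\le\rho$. Direct substitution gives $H(\beta/(2J-1))=J\beta\le1$. Hence
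\begin{equation} \label{range}
(2J-1)\rho\le\beta,
\end{equation}
with strict inequality when $J=1$. It follows that $J\rho<\beta$. In particular $\rho<\beta$. Also, $H(\rho)=1$ now gives $(\beta+\rho)^2<4\rho$, and so $\sqrt\rho>1-\sqrt{1-\beta}$.

\smallskip\noindent{\it Upper bound.}
Let $q\in\cQ$, suppose that $a=\Delta_q(\beta)>0$, and put $r=a^2$. By (\ref{Delta}) and (\ref{classQ}),
\[
\{q(1-\beta)+a\}^2\le q(1)^2\le q(1-\beta)^2+\beta .
\]
So $q(1-\beta)\le t_0$, where $t_0=(\beta-r)/(2a)$. Applying (\ref{Delta}) $J$ times gives $q(J\beta)\ge Ja$. Since $1-\beta<J\beta\le1$, (\ref{classQ}) yields
\[
J^2r\le q(J\beta)^2\le t_0^2+J\beta-(1-\beta).
\]
Because $t_0^2+\beta=(\beta+r)^2/(4r)$, this says that $H(r)\ge1$. Thus $r\le\rho$.

\smallskip\noindent{\it An extremal profile.}
Now let $r=\rho$, $a=\sqrt\rho$ and $t_0=(\beta-r)/(2a)>0$. For $j=1,\ldots,J$, define
\[
q(x)^2=\max\{(j-1)^2r,\ j^2r-(j\beta-x)\},\qquad(j-1)\beta\le x\le j\beta,
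\]
and use the formula for $j=J$ on $[J\beta,1]$ as well. By (\ref{range}), the pieces agree at their endpoints, and $q(j\beta)=ja$ for $0\le j\le J$. The function $q^2$ has slopes $0$ and $1$, so $q\in\cQ$.

Let $0\le x\le1-\beta$. Then $x\in[(j-1)\beta,j\beta]$ for some $j\le J$. We check that $q(x+\beta)\ge q(x)+a$. If $q(x)=(j-1)a$, this holds because $q(x+\beta)\ge q(j\beta)=ja$. Otherwise $q(x)^2=j^2r-d$, where $d=j\beta-x\ge0$. If $j<J$, concavity of the square root gives
\[
q(x+\beta)-q(x)\ge\sqrt{(j+1)^2r-d}-\sqrt{j^2r-d}\ge a .
\]
If $j=J$, then $H(r)=1$ gives $q(x)^2\le J^2r-J\beta+1-\beta=t_0^2$. Therefore
\[
q(x+\beta)^2=q(x)^2+\beta=q(x)^2+2at_0+a^2\ge\{q(x)+a\}^2 .
\]
So $\Delta_q(\beta)\ge\sqrt\rho$, and the maximum is attained.

\smallskip\noindent{\it Consequences.}
Let $r>\rho(\beta)$. By Theorem \ref{thm:profile}(b), every subsequence of $(\Sigma_n)$ has a further subsequence with a profile $q\in\cQ$, and $\sqrt r>\Delta_q(\beta)$. Theorems \ref{thm:valid} and \ref{thm:sharp} apply along it, so their conclusions hold for the whole sequence. With no signals, Theorem \ref{thm:valid}(a) gives $P(\hat D\ne\emptyset)\le\alpha_n$. This proves (a). For (b), apply Theorem \ref{thm:lower} to the extremal profile. \qed

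\end{document}
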